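# Data-Dependent Uniqueness of Nash Equilibria in Static Prediction Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that faces an adaptive adversary, such as a spam filter, can be trained by solving a game between a learner and a data generator. The equilibrium is known to be unique if the product $\rho_{-1}\rho_{+1}$ of the regularization parameters exceeds a constant, regardless of the training sample. We show that this constant can be replaced by a multiple of a quantity $\chi\le 1$ that measures how much of the sample lies near a hyperplane. For every set of feature vectors, this bound is optimal up to a factor that depends only on the losses. For well-spread random samples $\chi$ tends to zero, and under an additional depth condition the learner's regularization may be arbitrarily weak. For Nash logistic regression and the Nash support vector machine, a lower bound on $\rho_{-1}\rho_{+1}^2$ suffices for almost every sample. The exponent two is optimal for every separable sample that contains a positive instance.

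**Key Words:** Static Prediction Games, Nash Equilibrium, Anti-Concentration, Margin

## 1. Introduction

When a classifier is used to block unwanted content, the producers of that content adapt to it. Spam senders, for example, rewrite their messages to get past filters. Static prediction games (Brückner and Scheffer, 2009; Brückner et al., 2012) describe this by letting a learner choose a linear classifier while a data generator simultaneously displaces the training instances. An equilibrium is a convincing recommendation only if it is unique, since the players cannot agree on one of several.

Theorem 8 of Brückner et al. (2012) guarantees uniqueness when the two losses have equal second derivatives and the product of the regularization parameters is large. For their two instances with uniform weights, the requirement is essentially $\rho_{-1}\rho_{+1}>1$. A learner with $n$ examples and $\rho_{-1}=1/n$ is thus covered only if the adversary's transformation costs grow linearly in $n$.

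Later uniqueness results treat Bayesian games (Großhans et al., 2013; Guo et al., 2021) and randomized games (Rota Bulò et al., 2017). Like the original theorem, they are monotonicity conditions on the whole action space in the sense of Rosen (1965). Rota Bulò et al. include the curvature of the empirical loss, but through its infimum over all actions. In the original game with at least two features this infimum is zero. Equilibria are also performatively stable points, which are unique under a global contraction condition (Perdomo et al., 2020). None of these conditions exploits the spread or the margin of the training sample.

This paper shows that the product bound is dictated by degenerate samples. We obtain three results.

- **A threshold for each sample.** For classification losses, the bound shrinks in proportion to the *slab concentration* $\chi$ of the sample (Theorem 7). Equal second derivatives are not needed. For $n$ well-spread random instances with $m$ features, $\chi=O(\rho_{+1}^{-1/2}+\frac mn\log\frac{en}m)$ (Corollary 9).
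- **Optimality for each sample.** For every set of feature vectors, a smaller multiple of $\chi$ admits labels, regularizers, and action spaces with several equilibria (Theorem 8).
- **A different exponent for the standard instances.** For almost every sample, a lower bound on $\rho_{-1}\rho_{+1}^2$ suffices (Theorem 13). For Nash logistic regression with margin $\gamma$, the condition is $\rho_{-1}\rho_{+1}^2\gamma^2\ge2$ (Theorem 11). The exponent cannot be raised (Theorem 14).

We examine the pseudo-Jacobian only at equilibria and then count equilibria by their index. This principle is classical (Kolstad and Mathiesen, 1987; Facchinei and Pang, 2003; Simsek et al., 2007). Bounding curvature through the weight of slabs is the idea of the small-ball method (Mendelson, 2015). Our split into separable and non-separable samples follows the analysis of ordinary logistic regression by Freund et al. (2018).

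Section 2 fixes the model, and Section 3 proves the general theorem and its converse. Section 4 treats the two standard instances, and Section 5 summarizes the results and their limits.

## 2. Problem Setting

The training sample consists of feature vectors $x_1,\dots,x_n\in\mathbb R^m$ with labels $y_i\in\{-1,+1\}$, where $+1$ stands for spam. The learner chooses $w\in\mathcal W$, and the data generator chooses $\dot x_i\in\mathcal X_i$ for each $i$. Their costs are

$$\theta_{-1}=\sum_i c_i\,\ell_{-1}(w^\top\dot x_i,y_i)+\rho_{-1}\Omega_{-1}(w),\qquad
\theta_{+1}=\sum_i c_{+1,i}\,\ell_{+1}(w^\top\dot x_i,y_i)+\rho_{+1}\sum_i\Omega_{+1,i}(\dot x_i).$$

Here $\rho_{\pm1}>0$, and each player's cost factors are positive and sum to one. In a Nash equilibrium, each action minimizes its player's cost given the other action. All norms are Euclidean, and $t^+=\max(t,0)$.

**Assumption 1** *The sets $\mathcal W,\mathcal X_i\subset\mathbb R^m$ are nonempty, compact, and convex. The losses are convex and $C^2$ in their first argument. The regularizers $\Omega_{-1}$ and $\Omega_{+1,i}$ are $C^2$ near the action sets. On these sets their Hessians are at least $\lambda_{-1}I$ and $\lambda_{+1}I$, respectively, where $\lambda_{\pm1}>0$.*

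We put

$$\rho:=\rho_{-1}\lambda_{-1},\qquad k_i:=\frac{c_{+1,i}}{\rho_{+1}\lambda_{+1}},\qquad R_i:=\frac{\rho_{+1}}{c_{+1,i}}\Omega_{+1,i}.$$

The data generator minimizes $\ell_{+1}(w^\top\dot x_i,y_i)+R_i(\dot x_i)$ separately for each $i$, and $\nabla^2R_i\succeq I/k_i$. We call $k_i$ the *mobility* of instance $i$.

Let $\tau$ be the supremum of $\frac12|\ell'_{-1}+\ell'_{+1}|$ over all feasible actions and labels. In this notation, Theorem 8 of Brückner et al. (2012) gives uniqueness if $\ell''_{-1}=\ell''_{+1}$ and

$$\rho>\tau^2\sum_i c_ik_i.\tag{1}$$

Assumption 1 does not relate the game to the points $x_i$ at all. The next assumption does so, and it requires the learner's loss to be a classification loss. Section 4 verifies it for both standard instances.

**Assumption 2** *There is a constant $A\ge1$ such that:*

1. *$\ell_{-1}(z,y)=f(yz)$, where $f''\le A$ and $g:=-f'$ satisfies $0\le g\le1$, $g(0)\ge1/A$, and $g(t)\le Af''(t)$ for $t\ge-1/A$;*
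2. *$|\ell'_{+1}|\le1$ and $\ell''_{+1}\le A\,\ell''_{-1}$;*
3. *$0\in\mathcal W$ minimizes $\Omega_{-1}$ over $\mathcal W$, and $x_i\in\mathcal X_i$ minimizes $\Omega_{+1,i}$ over $\mathcal X_i$.*

For $t\ge0$ we have $g'\le-g/A$. With $\psi(t):=tg(t)$, it follows that for all $t$,

$$g(t)\le e^{-t^+/A},\qquad \psi(t)\le Ae^{-|t|/(2A)}\le A.\tag{2}$$

For a given pair of actions, we write $z_i=w^\top\dot x_i$ and $\mu_i=y_iz_i$. The first and second derivatives at $(z_i,y_i)$ are denoted by $a_i,\alpha_i$ for $\ell_{+1}$ and by $b_i,\beta_i$ for $\ell_{-1}$. Finally, $g_i:=g(\mu_i)$ and $B:=\sum_ic_ig_i$, so that $b_i=-y_ig_i$.

## 3. Uniqueness of the Nash Equilibrium

Lemma 1 reduces uniqueness to a condition at the equilibria, and Proposition 3 turns it into a scalar inequality. Lemmas 5 and 6 bound the terms of this inequality. Theorem 7 combines these steps.

### 3.1 A Local Criterion

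For weights $\kappa_i>0$ and vectors $v,\xi_1,\dots,\xi_n\in\mathbb R^m$, let $s_i=v^\top\dot x_i$ and $t_i=w^\top\xi_i$. Define the quadratic form $H(v,\xi)=\rho\|v\|^2+\sum_ic_ih_i$, where

$$h_i=\beta_is_i(s_i+t_i)+b_iv^\top\xi_i+\kappa_i\Big(\frac{\|\xi_i\|^2}{k_i}+\alpha_it_i(s_i+t_i)+a_iv^\top\xi_i\Big).$$

**Lemma 1** *Under Assumption 1 an equilibrium exists. It is unique if, at each equilibrium, $H$ is positive definite for some weights $\kappa$, which may depend on the equilibrium.*

**Proof.** Let $\mathcal K=\mathcal W\times\prod_i\mathcal X_i$, and let $\Pi$ be the projection onto $\mathcal K$. Let $G_\kappa$ be the pseudo-gradient with blocks $\nabla_w\theta_{-1}$ and $c_i\kappa_i(a_iw+\nabla R_i(\dot x_i))$. Differentiation shows that the quadratic form of its Jacobian is at least $H$.

The set $\mathcal K$ is a product, and each player's problem is convex. Hence, for every positive $\kappa$, the equilibria are exactly the zeros of

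$$\Phi_\kappa(\zeta)=\zeta-\Pi\big(\zeta-G_\kappa(\Pi\zeta)\big).$$

On an open ball containing $\mathcal K$, this map has Brouwer degree one, because its second term can be deformed within $\mathcal K$ to a constant. This proves existence.

Let $\zeta^*$ be an equilibrium with weights $\kappa$ as in the statement. For $\zeta\in\mathcal K\setminus\{\zeta^*\}$ close to $\zeta^*$,

$$G_\kappa(\zeta)^\top(\zeta-\zeta^*)>G_\kappa(\zeta^*)^\top(\zeta-\zeta^*)\ge0 .$$

In $\Phi_\kappa$, replace $G_\kappa(\Pi\zeta)$ by $G^t(\zeta)=(1-t)G_\kappa(\Pi\zeta)+t(\zeta-\zeta^*)$ for $t\in[0,1]$. Any zero of the resulting map lies in $\mathcal K$ and satisfies $G^t(\zeta)^\top(\zeta-\zeta^*)\le0$. So $\zeta^*$ is the only zero nearby, for every $t$. At $t=1$ the map is $\zeta-\zeta^*$. Thus $\zeta^*$ is an isolated zero of $\Phi_\kappa$ with local degree one.

Deforming $\kappa$ to $\mathbf 1=(1,\dots,1)$ does not change the zeros, so $\zeta^*$ also has local degree one for $\Phi_{\mathbf 1}$. The zeros are isolated and form a compact set, so there are finitely many. Their local degrees sum to one, and hence there is exactly one. ■

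**Lemma 2** *Under Assumptions 1 and 2, every equilibrium satisfies*

$$\|\dot x_i-x_i\|\le k_i\|w\|,\qquad 0\le\rho\|w\|^2\le\sum_ic_i\psi(\mu_i)\le A.\tag{3}$$

*If $a_i\ge0$, then also $z_i\le w^\top x_i$. Compactness of the action sets is not needed for these claims.*

**Proof.** Adding the optimality conditions $(a_iw+\nabla R_i(\dot x_i))^\top(x_i-\dot x_i)\ge0$ and $\nabla R_i(x_i)^\top(\dot x_i-x_i)\ge0$ gives

$$\|\dot x_i-x_i\|^2/k_i\le a_iw^\top(x_i-\dot x_i).$$

This implies both claims about $\dot x_i$. The same argument for the learner, with the points $w$ and $0$, gives $\rho\|w\|^2\le-\sum_ic_ib_iz_i=\sum_ic_i\psi(\mu_i)$. ■

We now fix a number $k>0$ and let $J=\{i:k_i>k\}$. The main case is $k=\max_ik_i$, where $J$ is empty. Smaller values of $k$ set aside unusually mobile instances. **For instances in $J$, and only for these, we assume $\ell''_{-1}=\ell''_{+1}$.** For a unit vector $u$, put

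$$d_i(u)=\begin{cases}|u^\top x_i|/\sqrt k,& i\notin J,\\ 0,& i\in J,\end{cases}\qquad q=k\|w\|^2,\qquad q_0=\frac1{32A^3}.$$

**Proposition 3** *Let Assumptions 1 and 2 hold. Suppose that every equilibrium satisfies $q\le q_0$ and, for all unit vectors $v$,*

$$\rho-\tau^2\sum_{i\in J}c_ik_i+\frac k4\sum_ic_i\beta_id_i(v)^2>k\sum_ic_i\big(2g_i+65A^2q\beta_i\big).\tag{4}$$

*Then the equilibrium is unique.*

**Proof.** Fix an equilibrium. For $i\in J$, take $\kappa_i=1$, which corresponds to the weights of Brückner et al. (2012). Then

$$h_i=\beta_i(s_i+t_i)^2+(a_i+b_i)v^\top\xi_i+\|\xi_i\|^2/k_i\ge-\tfrac14(a_i+b_i)^2k_i\|v\|^2\ge-\tau^2k_i\|v\|^2.\tag{5}$$

For $i\notin J$, take $\kappa_i=g_i+32A^2q\beta_i+\varepsilon$ with $\varepsilon\in(0,1]$, so that $\kappa_i\le3$. We drop the index and put $P=\|\xi\|^2/k$. Then $t^2\le qP$, $\beta+\kappa\alpha\le4A\beta$, and $|b+\kappa a|\le2\kappa$. Therefore

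$$\begin{aligned}h&\ge\beta s^2-4A\beta|st|-2\kappa\|v\|\sqrt{kP}+\kappa P\\
&\ge\tfrac12\beta s^2-8A^2\beta qP-2\kappa k\|v\|^2+\tfrac12\kappa P\\
&\ge\tfrac12\beta s^2-2\kappa k\|v\|^2+\tfrac14\kappa P.\end{aligned}$$

By (3), $s^2\ge\frac12(v^\top x)^2-kq\|v\|^2$. Hence

$$h\ge\tfrac14\beta(v^\top x)^2-k\big(2g+65A^2q\beta+2\varepsilon\big)\|v\|^2+\tfrac14\varepsilon P .$$

The unit sphere is compact, so (4) yields $H(v,\xi)>0$ for all $v\ne0$ when $\varepsilon$ is small. For $v=0$, each $h_i$ is at least a positive multiple of $\|\xi_i\|^2$. Lemma 1 applies. ■

### 3.2 The Threshold of a Sample

**Definition 4** *The* slab concentration *and the* depth *of the sample are*

$$\chi=\sup_{\|u\|=1}\ \sup_{T\ge1}\ \frac1{T^2}\sum_{i:\,d_i(u)\le T}c_i,\qquad
\Delta=\inf_{\|u\|=1}\ \sum_{i:\,y_i=+1,\ u^\top x_i\le0}c_i .$$

We always have $0<\chi\le1$. The value is small if no thin slab through the origin carries much weight, where widths are measured in units of $\sqrt k$. The number $\Delta$ is the halfspace depth (Tukey, 1975) of the origin among the spam instances.

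The instances with $d_i(u)\le T$ have weight at most $\chi(1+T^2)$ for every $T\ge0$. So for $L\ge1$,

$$\sum_ic_ie^{-d_i(u)/L}=\int_0^\infty e^{-r}\sum_{i:\,d_i(u)\le Lr}c_i\,dr\le(1+2L^2)\chi\le3L^2\chi.\tag{6}$$

From now on, $C:=9A(1+64A^4)^2$.

**Lemma 5** *Under Assumptions 1 and 2, an equilibrium with $q\ge q_0$ satisfies $\sum_ic_i\psi(\mu_i)^+\le C\chi q$.*

**Proof.** Let $u=w/\|w\|$ and $L=(2A+q)/\sqrt q\ge1$. By (3), $|\mu_i|\ge\sqrt q\,d_i(u)-q$; for $i\in J$ this is trivial. By (2),

$$\psi(\mu_i)^+\le Ae^{-|\mu_i|/(2A+q)}\le Ae^{1-d_i(u)/L}.$$

Now apply (6), and note that $L^2=q(1+2A/q)^2\le q(1+64A^4)^2$. ■

Badly misclassified instances have a large gradient and may have almost no curvature. The next lemma uses (3) to bound their weight by that of instances which do supply curvature.

**Lemma 6** *Under Assumptions 1 and 2, every equilibrium and every unit vector $v$ satisfy*

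$$3B+\sum_ic_i\beta_i\big(3-\tfrac14d_i(v)^2\big)\le576A^5\chi .$$

**Proof.** Write $d_i=d_i(v)$ and $N=\{i:\mu_i\ge-1/A\}$. For $i\notin N$ we have $g_i\le-A\psi(\mu_i)$. Since $\sum_ic_i\psi(\mu_i)\ge0$, it follows that

$$B\le\sum_{i\in N}c_ig_i(1+A\mu_i^+).$$

On $N$ we have $\beta_i\ge g_i/A$. The left side of the claim is therefore at most

$$\sum_{i\in N}c_ig_i\Big(3+3A\mu_i^+-\frac{d_i^2}{8A}\Big)+\sum_ic_i\beta_i\Big(3-\frac{d_i^2}8\Big).$$

Let $L^2=24A^3$. By $t\le e^{t-1}$, the first bracket is at most $3A^2\exp(\mu_i^+/A-d_i^2/L^2)$, and the second is at most $3\exp(-d_i^2/L^2)$. Using (2), $\beta_i\le A$, and $e^{-t^2}\le\frac43e^{-t}$, we bound the total by $8A^2\sum_ic_ie^{-d_i/L}$. The claim follows from (6). ■

**Theorem 7** *Let Assumptions 1 and 2 hold, and let $k$ and $J$ be as in Section 3.1. The game has a unique Nash equilibrium if either of the following holds:*

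1. $\displaystyle\rho>Ck\chi+\tau^2\sum_{i\in J}c_ik_i$;
2. *$J=\emptyset$, the loss $\ell_{+1}(\cdot,+1)$ is nondecreasing, and $\Delta^{3/2}>C\chi$. In this case $\rho>0$ is arbitrary.*

**Proof.** Consider any equilibrium. If $q\le q_0$, then $65A^2q\le3$, and by Lemma 6 inequality (4) follows from

$$\rho-\tau^2\sum_{i\in J}c_ik_i+kB>576A^5k\chi.\tag{7}$$

By Proposition 3, it suffices to prove $q<q_0$ and (7). Note that $C\ge576A^6$.

In the first case, (7) is immediate. If $q\ge q_0$, then (3) and Lemma 5 give $\rho q/k\le C\chi q$, contrary to the hypothesis.

In the second case, Lemma 2 gives $\mu_i\le w^\top x_i$ for all spam instances. So instances of total weight at least $\Delta$ have $\mu_i\le0$ and $g_i\ge1/A$. Thus $B\ge\Delta/A>C\chi/A$, which proves (7).

Suppose that $q\ge q_0$. Let $u=w/\|w\|$ and $T=\sqrt{\Delta/(2\chi)}\ge1$. The instances with $d_i(u)\le T$ have weight at most $\Delta/2$. Hence spam instances of weight at least $\Delta/2$ have $\mu_i\le-T\sqrt q$. By (3), (2), and Lemma 5,

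$$\frac{\Delta T\sqrt q}{2A}\le\sum_ic_i\psi(\mu_i)^+\le\min(A,C\chi q)\le\sqrt{AC\chi q}.$$

This gives $\Delta^{3/2}\le\sqrt{8A^3C}\,\chi\le C\chi$, a contradiction. ■

As $k\to0$, all instances fall into $J$, and the first condition becomes (1). Theorem 7 therefore contains the earlier theorem for all games that satisfy our assumptions. For equal mobilities $k_i=k$, it replaces $\rho>\tau^2k$ by $\rho>Ck\chi$.

### 3.3 Optimality for Every Set of Feature Vectors

Like (1), the first condition of Theorem 7 is valid for all labels, action sets, and regularizers with the given moduli. Among conditions of this kind it is optimal up to a constant factor, whatever the feature vectors are.

**Theorem 8** *Let the losses satisfy Assumptions 1, 2.1, and 2.2, and let $\ell_{+1}(\cdot,-1)=\ell_{-1}(\cdot,-1)$. There is $c>0$, depending only on $A$, with the following property. Given any points $x_i$, weights $c_i$, mobility $k_i=k>0$, and $0<\rho\le ck\chi$, there are labels, action sets, and regularizers that satisfy Assumptions 1 and 2 with these parameters and admit two equilibria.*

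**Proof.** Choose $u$ and $T\ge1$ that attain at least half of the supremum defining $\chi$, and put $p_i=u^\top x_i$. Call $i$ *active* if $0\le p_i\le T\sqrt k$, and *passive* otherwise. After replacing $u$ by $-u$ if necessary, the active instances have weight $M\ge\chi T^2/4$. Active instances receive the label $-1$, and passive instances the label $\operatorname{sign}p_i$.

We take $R_i=\|\dot x_i-x_i\|^2/(2\tilde k_i)$ with $\tilde k_i\le k$ to be chosen, and let all $\mathcal X_i$ be one sufficiently large ball. The best response to $w=ru$, $r>0$, is determined by

$$z_i+\tilde k_ir^2\ell'_{+1}(z_i,y_i)=rp_i.\tag{8}$$

Against this response, the derivative of the learner's empirical loss in direction $u$ is $G(r)=\sum_ic_iG_i(r)$, where $G_i=b_iz_i/r$. We construct a point $r_0$ at which $G$ is negative and decreasing. Set

$$\delta=\frac1{32A^3},\qquad\varepsilon=\frac\delta{16A^2},\qquad\Lambda=e^{48A/\varepsilon},\qquad r_1=\frac{4AT}{\sqrt k}.$$

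*Passive instances.* For the moment let $\tilde k_i=0$ in (8). Then $G_i\le0$ and $G_i'=p_i^2f''(r|p_i|)\ge0$. Integration by parts and (2) give

$$\int_{r_1}^\infty r^2G_i'(r)\,\frac{dr}r=\int_{r_1|p_i|}^\infty tf''(t)\,dt\le2Ae^{-r_1|p_i|/(2A)}\le2Ae^{-d_i(u)}.$$

By (6), the weighted sum of these integrals is at most $6A\chi\le24AM$. So there is $r_0\in[r_1,\Lambda r_1]$ at which the passive instances contribute at most $24AM/\log\Lambda=\varepsilon M/2$ to $r_0^2G'(r_0)$.

*Active instances.* Let $a=g(\delta)$ and $\beta=f''(\delta)$, so that $1/(2A)\le a\le1$. Put $q_i=(r_0p_i+\delta)/a\ge\delta$ and $\tilde k_i=q_i/r_0^2$. Then $q_i\le4ATr_0\sqrt k\le kr_0^2$, so $\tilde k_i\le k$. By (8), $z_i(r_0)=-\delta$, and hence $r_0G_i(r_0)=-a\delta\le-\varepsilon$. Differentiating (8) gives $r_0z_i'=-(\delta+q_ia)/(1+\beta q_i)$, and so

$$r_0^2G_i'(r_0)=\frac{\beta\delta^2+2\beta\delta q_ia-q_ia^2}{1+\beta q_i}\le-\frac1{8A^2}\cdot\frac{q_i}{1+\beta q_i}\le-\varepsilon .$$

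*Two equilibria.* We now have $r_0G(r_0)\le-\varepsilon M$ and $r_0^2G'(r_0)\le-\varepsilon M/2$. By the implicit function theorem, both quantities are continuous in the $\tilde k_i$. They remain below $-\varepsilon M/4$ when the passive instances receive small positive mobilities.

Let $c=\varepsilon/(256A^2\Lambda^2)$. Then $\rho\le ck\chi$ implies $\rho r_0^2\le\varepsilon M/4$. Consequently $\vartheta:=-G(r_0)-\rho r_0$ is positive, and $F(r)=G(r)+\rho r+\vartheta$ satisfies $F(r_0)=0$ and $F'(r_0)<0$. Pick $r_2>r_0$ with $F(r_2)<0$, and define

$$\mathcal W=\{ru:0\le r\le r_2\},\qquad\rho_{-1}\Omega_{-1}(w)=\tfrac\rho2\|w\|^2+\vartheta\,u^\top w .$$

This regularizer is minimal on $\mathcal W$ at $0$, and $F(r)$ is the derivative of the learner's cost along $\mathcal W$ against the best response to $ru$. Both $r_0u$ and the endpoint $r_2u$ therefore belong to equilibria. ■

### 3.4 Random Samples

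**Corollary 9** *Let $c_i=1/n$, $J=\emptyset$, and $n\ge m$. Let the $x_i$ be independent copies of a vector $x$ with $\Pr(|u^\top x|\le t)\le t/\sigma$ for all unit vectors $u$ and all $t>0$. With probability at least $1-\delta$,*

$$\chi\le\bar\chi:=\frac{2\sqrt k}\sigma+\frac4n\Big(2(m+1)\log\frac{2en}{m+1}+\log\frac4\delta\Big).$$

*On this event, every game that satisfies Assumptions 1 and 2 and $\rho>Ck\bar\chi$ has a unique equilibrium.*

**Proof.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, it states that with probability at least $1-\delta$ the empirical and true measures of all its sets satisfy

$$P_n-P\le2\sqrt{P_n\epsilon},\qquad\epsilon=\frac{\log\mathbb S(2n)+\log(4/\delta)}n .$$

This implies $P_n\le2P+4\epsilon$. A slab is an intersection of two halfspaces, so Sauer's lemma gives $\mathbb S(2n)\le(2en/(m+1))^{2(m+1)}$. The slab $|u^\top x|\le T\sqrt k$ thus has weight at most $2T\sqrt k/\sigma+4\epsilon$. Divide by $T^2$ and apply Theorem 7. ■

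The hypothesis holds, for example, for any distribution after adding independent $\mathcal N(0,\sigma^2I)$ noise. In the setting of the second part of Theorem 7, with $\Delta$ bounded away from zero and $\delta$ fixed, we obtain uniqueness for *all* $\rho_{-1}>0$ once $\sigma^2/k$ and $n/m$ exceed constants.

## 4. Instances of the Nash Prediction Game

The two instances of Brückner et al. (2012) use

$$\ell_{+1}(z,y)=f(-z),\qquad\Omega_{-1}=\tfrac12\|w\|^2,\qquad\Omega_{+1,i}=\tfrac1{2n}\|\dot x_i-x_i\|^2 .$$

We take $c_{+1,i}=1/n$, so that $\rho=\rho_{-1}$, $k_i=k=1/\rho_{+1}$, and $J=\emptyset$.

*Nash logistic regression* (NLR) has $f(t)=\log(1+e^{-t})$. Since $g/f''=1+e^{-t}$, Assumption 2 holds with $A=3$.

The *Nash support vector machine* (NSVM) with smoothness $\nu>0$ has

$$f(t)=\begin{cases}-t,&t<-\nu,\\ \frac{\nu-t}2-\frac\nu\pi\cos\frac{\pi t}{2\nu},&|t|\le\nu,\\ 0,&t>\nu.\end{cases}$$

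Here $f''\le\pi/(4\nu)$, and $g\le(4\nu/\pi)f''$ for $t\ge-\nu/3$. So Assumption 2 holds with $A=\max(3/\nu,2\nu)$.

In both cases $f\ge0$ and $g(t)+g(-t)=1$. Hence $\alpha_i=\beta_i$, while $a_i=g_i$ if $y_i=-1$ and $a_i=1-g_i$ if $y_i=+1$.

As in the experiments of Brückner et al., the action sets are balls so large that they do not bind. By (3), the equilibria are then those of the unconstrained game. They are the solutions of

$$\dot x_i=x_i-ka_iw,\qquad\rho w=\sum_ic_ig_iy_i\dot x_i.\tag{9}$$

### 4.1 Separable Samples

The sample is *separable with margin* $\gamma>0$ if some unit vector $u$ satisfies $y_iu^\top x_i\ge\gamma$ for all $i$.

**Lemma 10** *For such a sample, an equilibrium of NLR or NSVM with $k\|w\|\le\gamma/2$ satisfies*

$$\gamma B\le2\rho\|w\|,\qquad\rho\|w\|^2\le\tfrac83f(\gamma\|w\|/4).$$

*The second inequality also holds if $\mathcal W$ is an arbitrary ball centered at the origin.*

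**Proof.** By (3), $y_iu^\top\dot x_i\ge\gamma/2$. Multiplying the second equation in (9) by $u$ gives the first inequality. Comparing the learner's costs at $w$ and at $\frac12\|w\|u$ gives $\frac12\rho\|w\|^2\le f(\gamma\|w\|/4)+\frac18\rho\|w\|^2$. ■

**Theorem 11** *Let the sample be separable with margin $\gamma$. Then NLR has a unique equilibrium if*

$$\rho_{-1}\rho_{+1}^2\gamma^2\ge2 .$$

*The same holds for NSVM with $2$ replaced by a constant that depends only on $\nu$.*

**Proof.** Consider an equilibrium of NLR. The hypothesis reads $k\le\gamma\sqrt{\rho/2}$. Since $\psi\le1/e$, (3) gives $k\|w\|\le\gamma/\sqrt{2e}<\gamma/2$. Lemma 10 and $f(t)\le e^{-t}$ now yield $kB<\rho$ and

$$q\le\gamma\sqrt{\rho/2}\,\|w\|^2\le\sqrt{4/3}\;\gamma\|w\|e^{-\gamma\|w\|/8}\le\sqrt{4/3}\cdot8/e<4 .$$

We apply Lemma 1. For $y_i=-1$, take $\kappa_i=1$. The calculation in (5) gives $h_i\ge-kg_i^2\|v\|^2$, and $h_i\ge\|\xi_i\|^2/k$ when $v=0$.

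For $y_i=+1$, take $\kappa_i=g_i/(1-g_i)$. Then $b_i+\kappa_ia_i=0$. Since $\beta_i=g_i(1-g_i)$, we also have $\beta_i(1-\kappa_i)^2=\kappa_i(1-2g_i)^2\le\kappa_i$. Therefore

$$h_i=\beta_i(s_i+t_i)(s_i+\kappa_it_i)+\kappa_i\frac{\|\xi_i\|^2}k\ge-\frac{\beta_i(1-\kappa_i)^2}4t_i^2+\kappa_i\frac{\|\xi_i\|^2}k\ge\kappa_i\Big(1-\frac q4\Big)\frac{\|\xi_i\|^2}k .$$

As $k\sum_ic_ig_i^2\le kB<\rho$, the form $H$ is positive definite.

For NSVM, suppose that $\rho\gamma^2\ge Ak^2/\varepsilon^2$ with $\varepsilon\le\frac12$. By (3), $k\|w\|\le\varepsilon\gamma$. Lemma 10 gives $kB\le2\varepsilon\rho$ and $\|w\|\le4\nu/\gamma$. Hence $q\le4\nu\varepsilon$ and $kq=k^2\|w\|^2\le16\nu^2\varepsilon^2\rho/A$. The right side of (4) is at most $(4\varepsilon+1040A^2\nu^2\varepsilon^2)\rho$. So Proposition 3 applies when $\varepsilon$ is small in terms of $\nu$. ■

Linearly independent instances, which are common when features outnumber emails, are always separable. If $K$ is their Gram matrix, one may take $\gamma^{-2}=y^\top K^{-1}y$. For $\rho_{-1}=1/n$, the requirement $\rho_{+1}\ge n$ for NLR can be replaced by $\rho_{+1}\ge\sqrt{2n}/\gamma$.

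### 4.2 Generic Samples

**Definition 12** *A sample is* generic *if, for all disjoint index sets $S,N$ with $|S|\le m-1$ and $N\ne\emptyset$, the vectors $x_i$ ($i\in S$) together with $\sum_{i\in N}c_iy_ix_i$ are linearly independent.*

For fixed labels and weights, the other samples lie in the zero sets of finitely many nonzero polynomials. They therefore form a Lebesgue null set. In a generic sample, any $m$ or fewer instances are linearly independent.

**Theorem 13** *For NLR or NSVM and every generic sample, there is $\Gamma<\infty$ such that the equilibrium is unique whenever $\rho_{-1}\rho_{+1}^2\ge\Gamma$.*

**Proof.** By Theorem 11, we may assume that the sample is not separable. Then the condition number

$$\eta=\min_{\|u\|=1}\sum_ic_i(-y_iu^\top x_i)^+$$

of Freund et al. (2018) is positive. Otherwise some unit vector $u$ would satisfy $y_iu^\top x_i\ge0$ for all $i$. Equality would hold for at most $m-1$ instances, which are linearly independent, so a small change of $u$ would separate the sample. In particular, the $x_i$ span $\mathbb R^m$.

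Suppose that uniqueness fails along a sequence of parameters with $\rho/k^2\to\infty$. By Theorem 7, $\rho\le Ck$, so $k\to0$ and $\rho\to0$. By (3), all equilibria satisfy $k\|w\|\le k\sqrt{A/\rho}\to0$. Eventually $\sum_ic_i(-\mu_i)^+\ge\eta\|w\|/2$. Since $\psi(t)\le t/2$ for $t\le0$, (3) gives $0\le A-\eta\|w\|/4$. Thus the equilibria are uniformly bounded, and $q\to0$.

By Proposition 3, inequality (4) must then fail at some equilibrium $w$ and some unit vector $v$. Pass to a subsequence with $w\to w^*$ and $v\to v^*$, and put $\mu_i^*=y_ix_i^\top w^*$. Taking limits in the negation of (4) and in (9) gives

$$\sum_ic_if''(\mu_i^*)(x_i^\top v^*)^2=0,\qquad\sum_ic_ig(\mu_i^*)y_ix_i=0 .$$

For NLR, the first equation is impossible, because $f''>0$ and the $x_i$ span $\mathbb R^m$.

For NSVM, let $S=\{i:|\mu_i^*|<\nu\}$ and $N=\{i:\mu_i^*\le-\nu\}$. By the first equation, the instances in $S$ are orthogonal to $v^*$, so $|S|\le m-1$. The second equation reads

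$$\sum_{i\in S}c_ig(\mu_i^*)y_ix_i+\sum_{i\in N}c_iy_ix_i=0,$$

with $g(\mu_i^*)>0$ on $S$. Genericity forces $S=N=\emptyset$. Then $w^*$ separates the sample, a contradiction. ■

Some samples must be excluded. Suppose that all $x_i=0$, all $y_i=-1$, and $\rho_{-1}\rho_{+1}<\frac14$. Then (9) is solved by $w=0$, and also by a nonzero $w$ whose norm is chosen to give $a_i=\sqrt{\rho/k}$.

### 4.3 Optimality of the Exponent

Below the bound of Theorem 13, a second kind of equilibrium appears. The learner uses large weights, the spam moves close to the decision boundary, and this in turn justifies the large weights.

**Theorem 14** *Consider NLR or NSVM on any separable sample with at least one label $+1$. There is $\Gamma_0>0$ such that, for each $\Gamma\in(0,\Gamma_0)$ and all sufficiently large $\rho_{+1}$, the game with $\rho_{-1}\rho_{+1}^2=\Gamma$ has at least two equilibria.*

**Proof.** Let $\gamma$ be the margin, and let $\rho=\Gamma k^2$ with $k$ small.

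*An equilibrium of small norm.* Restrict $w$ to the ball of radius $\gamma/(2k)$. An equilibrium of the restricted game exists by Lemma 1. If it lay on the boundary, Lemma 10 would give $\Gamma\gamma^2/4\le\frac83f(\gamma^2/(8k))$, which is false for small $k$. So it is an equilibrium of the unrestricted game with $\|w\|<\gamma/(2k)$.

*An equilibrium of large norm.* Let $\gamma^*\ge\gamma$ be the largest number for which some $v^*$ in the unit ball satisfies

$$x_i^\top v^*\ge\gamma^*\ \text{ if }y_i=+1,\qquad x_i^\top v^*\le0\ \text{ if }y_i=-1 .$$

Put $c_{\min}=\min_ic_i$, $\varepsilon=c_{\min}/32$, and $\omega=\gamma^*/(1-\varepsilon)$. Since $\omega>\gamma^*$, compactness yields $\delta>0$ such that every $v$ in the unit ball has an index $i$ with

$$y_i=+1\text{ and }x_i^\top v/\omega\le1-\delta,\qquad\text{or}\qquad y_i=-1\text{ and }x_i^\top v/\omega\ge\delta.\tag{10}$$

Set $\Gamma_0=c_{\min}\delta/(4A\omega^2)$. Let $r_1=\omega/k$, and choose $r_2>r_1$ with $\rho r_2^2>A$.

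For $\|v\|\le1$ and $r\in[r_1,r_2]$, let $z_i$ be the unique solution of $z_i+kr^2g(-z_i)=r\,x_i^\top v$. Define $a_i,b_i,g_i,\mu_i$ from $z_i$ as before, and put

$$F_1=\sum_ic_ib_ix_i,\qquad F_2=\rho r^2-\sum_ic_i\psi(\mu_i).$$

These maps are continuous. By Brouwer's theorem, there is a point $(v,r)$ that solves the variational inequality

$$F_1^\top(v'-v)\ge0,\qquad F_2\,(r'-r)\ge0\qquad\text{for all }\|v'\|\le1,\ r'\in[r_1,r_2].\tag{11}$$

We have $r\ne r_2$, because $F_2>0$ there.

Suppose that $r=r_1$. With $q=kr_1^2=\omega^2/k$, we have $x_i^\top v/\omega=a_i+z_i/q$. For both labels, the definition of $v^*$ gives

$$b_ix_i^\top(v^*-v)/\omega\le\varepsilon g_i-g_i^2+\psi(\mu_i)/q .$$

By (11), $\sum_ic_ig_i^2\le\varepsilon+A/q\le c_{\min}/16$ for small $k$. So all $g_i\le\frac14$. Since $g(0)=\frac12$ and $|g'|\le A$, all $\mu_i\ge1/(4A)$. The index from (10) then satisfies $g_i\ge\delta$, because $x_i^\top v/\omega$ equals $1-g_i+\mu_i/q$ for spam and $g_i-\mu_i/q$ otherwise. Hence

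$$F_2\le\Gamma\omega^2-c_{\min}\delta/(4A)<0,$$

which contradicts (11) at $r=r_1$.

Thus $r_1<r<r_2$ and $F_2=0$. In particular, some $g_i$ is positive, and separability gives $F_1\ne0$. By (11), $v=-F_1/\|F_1\|$.

Put $w=rv$ and $\dot x_i=x_i-ka_iw$, so that $w^\top\dot x_i=z_i$. The learner's gradient $\rho w+F_1-k(\sum_ic_ia_ib_i)w$ is parallel to $w$, and its inner product with $w$ equals $F_2=0$. So it vanishes, and (9) holds. This equilibrium has $\|w\|>\omega/k>\gamma/(2k)$ and differs from the first. ■

## 5. Conclusion

The amount of regularization that makes a prediction game's equilibrium unique depends on the geometry of the sample. When labels, action sets, and regularizers range over all admissible choices, Theorems 7 and 8 determine it for every set of feature vectors, up to constants that depend only on the losses. For the two standard instances, Theorems 11, 13, and 14 replace the product $\rho_{-1}\rho_{+1}$ by $\rho_{-1}\rho_{+1}^2$ for almost every sample and show that this exponent is optimal.

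The constant in Theorem 7 is very large and has not been optimized, so that theorem is a gain in order of magnitude. The bound for Nash logistic regression in Theorem 11 is explicit and easy to check. Our results do not cover regularizers that couple different instances, which Brückner et al. (2012) allow when the players' cost factors agree. We also do not establish global monotonicity, so the convergence guarantees of their solvers do not automatically extend to the new parameter range.

## References

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

M. Brückner, C. Kanzow, and T. Scheffer. Static prediction games for adversarial learning problems. *Journal of Machine Learning Research*, 13:2617–2654, 2012. Numbering refers to Preprint 304, University of Würzburg, 2011.

M. Brückner and T. Scheffer. Nash equilibria of static prediction games. In *Advances in Neural Information Processing Systems*, 2009.

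F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

R. M. Freund, P. Grigas, and R. Mazumder. Condition number analysis of logistic regression, and its implications for standard first-order solution methods. arXiv:1810.08727, 2018.

M. Großhans, C. Sawade, M. Brückner, and T. Scheffer. Bayesian games for adversarial regression problems. In *Proceedings of the International Conference on Machine Learning*, 2013.

W. Guo, M. I. Jordan, and T. Lin. A variational inequality approach to Bayesian regression games. arXiv:2103.13509, 2021.

C. D. Kolstad and L. Mathiesen. Necessary and sufficient conditions for uniqueness of a Cournot equilibrium. *Review of Economic Studies*, 54(4):681–690, 1987.

S. Mendelson. Learning without concentration. *Journal of the ACM*, 62(3), 2015.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *Proceedings of the International Conference on Machine Learning*, 2020.

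J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33(3):520–534, 1965.

S. Rota Bulò, B. Biggio, I. Pillai, M. Pelillo, and F. Roli. Randomized prediction games for adversarial machine learning. *IEEE Transactions on Neural Networks and Learning Systems*, 28(11):2466–2478, 2017.

A. Simsek, A. Ozdaglar, and D. Acemoglu. Generalized Poincaré–Hopf theorem for compact nonsmooth regions. *Mathematics of Operations Research*, 32(1):193–214, 2007.

J. W. Tukey. Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, volume 2, pages 523–531, 1975.
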